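# Averaging Small Subsamples of Massive Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on massive functional data is often carried out by fitting many small subsamples and averaging the fits. We ask how many subsamples are needed to recover the accuracy of the full data. We study the functional linear model with a Sobolev slope, bounded kurtosis, and an unknown covariance lying within a factor $1\pm\delta$ of a known operator with polynomially decaying eigenvalues. Let $K_n$ be the effective dimension of the $n$ curves, and let the subsample size $L$ satisfy $L\gg\log n$ and $\log(K_n/L)\gg\sqrt{\log n}$. We prove that the critical number $B$ of subsamples for attaining the full-data minimax rate satisfies
$$\log B\sim\frac{r}{2\,\mathrm{arccosh}(1/\delta)}\,\log^2(K_n/L),$$
where $r$ is the combined smoothness of the slope and the predictor. Uniform subsampling attains this law when the parameters of the class are known. The lower bound holds for every subsample estimator and every adaptive, response-dependent accept–reject scheme with polynomially many trials. Thus no choice of subsampling probabilities in this class improves the leading constant. We also find the exact limiting risk in a well-conditioned model with weak signal, and extend the lower bounds to functional logistic regression.

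## 1. Introduction

When a data set is too large to be fitted at once, a subsample can stand in for it. Much of the literature concerns how that subsample should be drawn. Ma et al. (2015) studied leverage scores, Wang et al. (2018) derived A- and L-optimal probabilities, and Wang et al. (2019) selected extreme covariates. Fithian and Hastie (2014) and Berberidis et al. (2016) retained observations that a pilot fit predicts poorly. Wang and Kim (2022) replaced inverse probability weighting by a conditional likelihood.

Liu, You and Cao (2021) brought optimal subsampling to functional regression through their functional L-optimality subsampling (FLoS) method. Their theory concerns one subsample. In both of their applications, however, the reported slope is an average over 1000 subsamples. Averaging is the natural way to approach the full-data fit while holding only $L$ curves in memory, but it removes variance and leaves bias. For functional predictors this matters, because the number $K_n$ of coefficients that the full data can resolve grows with $n$ and may exceed $L$.

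Earlier work on averaging treats particular estimators.

- Zhang et al. (2015) and Liu and Shi (2024) showed that averaged kernel ridge estimators are rate optimal, in nonparametric and functional regression respectively, when the blocks are large enough.
- Shamir et al. (2014), Shang and Cheng (2017) and Liu, Shang and Cheng (2018) showed that specific averaged estimators fail on small blocks. Patil and Du (2023) identified the effect of subsampling on ridge ensembles with additional ridge shrinkage.
- Dereziński et al. (2020) removed the bias of sketched ridge regression when the sketch size exceeds the effective dimension. Recent bias corrections include Niu et al. (2026) and Liu and Schäfer (2026).

These results leave open what a better estimator, or better subsampling probabilities, could achieve below the effective dimension.

We answer this question for the model class in Section 2.1, in which the covariance is known only up to constant factors. The risk is the worst-case integrated mean squared error. Our results are as follows.

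1. For $L\gg\log n$ and $\log(K_n/L)\gg\sqrt{\log n}$, we determine the critical value of $\log B$, including its leading constant. For $L=K_n^a$ with $0<a<1$, the full-data rate is attainable, but it takes $n^{\Theta(\log n)}$ subsamples.
2. The lower bound allows any estimator and any adaptive accept–reject scheme with polynomially many trials. The scheme may use the responses and make many passes over the data.
3. In a well-conditioned $K$-dimensional model with weak signal, the limiting risk is a step function of $B$. Each factor $K/L$ in $B$ buys one step of Chebyshev iteration.
4. The lower bounds for the functional linear model also hold for functional logistic regression.

The proofs use several known ideas. The estimator combines Chebyshev acceleration with nested iteration (Hackbusch, 1985). Unbiased estimation of polynomials in a covariance from few observations appears in Kong and Valiant (2018). The least favourable covariance is a randomly oriented, multiscale version of the tridiagonal example from optimization (Nemirovski and Yudin, 1983; Nesterov, 2004). We analyse it by second moments and Hermite expansions, as is done for spiked models (Perry et al., 2018; Kunisky et al., 2022). Bounding the bias–variance trade-off by a change of measure follows Derumigny and Schmidt-Hieber (2023). The treatment of adaptive schemes resembles Fourier bounds for decision trees (Tal, 2020).

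Section 2 defines the model and the class of procedures. Section 3 gives the estimator and the main theorems. Section 4 treats binary responses, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminary

### 2.1 Functional Linear Model

The records $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(x,y)$, where $n\ge3$ and
$$y=\int_0^1x(t)\beta(t)\,dt+\varepsilon .\tag{1}$$
Fix an orthonormal basis $(\phi_j)$ of $\mathcal L^2[0,1]$ and constants $s>0$, $\alpha>1$, $\delta\in(0,1)$ and $\kappa\ge3$.

**Assumption 1.** $\sum_j j^{2s}\langle\beta,\phi_j\rangle^2\le1$.

**Assumption 2.** For every $f\in\mathcal L^2[0,1]$,
$$(1-\delta)\sum_jj^{-\alpha}\langle f,\phi_j\rangle^2\le E\langle x,f\rangle^2\le(1+\delta)\sum_jj^{-\alpha}\langle f,\phi_j\rangle^2 .$$

**Assumption 3.** $E\langle x,f\rangle^4\le\kappa(E\langle x,f\rangle^2)^2$ for every $f$. Moreover, $E(\varepsilon\mid x)=0$ and $E(\varepsilon^2\mid x)\le1$.

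Put
$$r=s+\alpha/2,\qquad \omega=\mathrm{arccosh}(1/\delta),\qquad K_n=n^{1/(2r+1)} .$$
The full-data minimax rate is $K_n^{-2s}$; compare Hall and Horowitz (2007) and Cardot and Johannes (2010). The letters $c$ and $C$ denote positive constants that do not depend on $n$, $L$, $B$ or the trial limit $N$ below.

**Remark 1.** Assumption 2 is a link condition of the kind used by Cardot and Johannes (2010). The $\phi_j$ need not be eigenfunctions of the covariance. Liu, You and Cao (2021) assume instead that the Gram matrix of about $K$ B-spline scores has smallest eigenvalue at least $c/K$. For a fixed square-integrable predictor, that matrix has trace $O_P(1/K)$, so their condition cannot hold as $K\to\infty$.

We work with the coordinates $z_{ij}=j^{\alpha/2}\langle x_i,\phi_j\rangle$ and $\theta_j=j^{-\alpha/2}\langle\beta,\phi_j\rangle$. Then $y_i=\langle z_i,\theta\rangle+\varepsilon_i$, and the second-moment operator $\Sigma$ of $z_i$ has spectrum in $[1-\delta,1+\delta]$. Also,
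$$\sum_jj^{2r}\theta_j^2\le1,\qquad\|\widehat\beta-\beta\|^2=\sum_jj^\alpha(\widehat\theta_j-\theta_j)^2 .$$

### 2.2 Estimating $\beta(t)$ from Multiple Subsamples

An *adaptive scheme* makes at most $N$ trials, where $N\ge n$, and retains at most $L$ records. In each trial it chooses an index $i$ that has not been retained and a measurable function $\pi$ with values in $[0,1]$. It then retains record $i$ with probability $\pi(x_i,y_i)$. Both choices may depend on the *history*, which consists of auxiliary randomness, the outcomes of earlier trials and the retained records. A *subsample estimator* $\widetilde\beta$ is any measurable function of the final history.

The *uniform scheme* draws $L$ distinct records uniformly at random. Its estimator is any, possibly randomized, function of those records.

Running a scheme $B$ times on the same data, with fresh randomness, gives
$$\overline\beta=\frac1B\sum_{b=1}^B\widetilde\beta^{(b)} .\tag{2}$$
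Adaptive runs may share a pilot stage, whose records and trials count towards $L$ and $N$ in each run. In both classes we also allow one rule to be applied to $B$ disjoint blocks of size $L$.

Let $R_{\rm U}(n,L,B)$ and $R_{\rm A}(n,L,B)$ denote $\inf\sup E\|\overline\beta-\beta\|^2$ for the uniform and adaptive classes. The infimum is over schemes and subsample estimators, and the supremum is over distributions satisfying Assumptions 1–3. Clearly $R_{\rm A}\le R_{\rm U}$.

**Remark 2.** The adaptive class contains pilot-based Poisson subsampling and residual thresholding, stopped at $L$ records. By rejection sampling, it also contains sampling with replacement in proportion to any bounded pilot-based score, subject to the limit of $N$ trials. An example is the FLoS score truncated at any level. The FLoS normalizing constant only rescales the smoothing parameter, which may be tuned on the subsample. Procedures that use exact full-data summaries, such as exact leverage scores, are not covered. Some restriction is necessary, since otherwise the subsampling weights could encode the full-data estimator.

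## 3. The Optimal Number of Subsamples

The results are expressed through
$$\Delta=\Big\{\frac{2\omega}{r}\log_+\frac{B}{L^{2r}}\Big\}^{1/2},\qquad \log_+=\max(\log,0).$$

### 3.1 Subsample Estimator

We use an iteration that is affine in each batch of records, so that its expectation follows the noiseless iteration however small the batches are. Fix an integer $J$ with $e^{J\omega}>4$, and put
$$\gamma=(e^{J\omega}/4)^{1/r},\qquad\tau_j=\Big\{1+\delta\cos\frac{(2j-1)\pi}{2J}\Big\}^{-1},\quad j=1,\dots,J .$$

**Algorithm 1** (resolution $K\ge1$).

- **Step 1:** Let $l_*=\lfloor\log K/\log\gamma\rfloor$ and $K_l=K\gamma^{l-l_*}$ for $l=0,\dots,l_*$. Let $\Pi_l$ be the projection on the coordinates $j\le K_l$.
- **Step 2:** Draw a uniform subsample in random order. From it form $J$ disjoint batches of size $L_l$ for each level $l$, with $L_l$ given in (4).
- **Step 3:** Start at $\vartheta=0$. For $l=0,\dots,l_*$ and $j=1,\dots,J$, take the next batch and update
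$$\vartheta\leftarrow\vartheta+\frac{\tau_j}{L_l}\sum_{i\in\text{batch}}\Pi_lz_i\,(y_i-\langle z_i,\vartheta\rangle).$$
Call the result $\widetilde\theta$, and set $\widetilde\beta=\sum_jj^{\alpha/2}\widetilde\theta_j\phi_j$.
- **Step 4:** Repeat Steps 2–3 independently $B$ times and average.

Given the scores, each run needs $O(LK)$ time and $O(K)$ working memory.

**Theorem 1.** *Under Assumptions 1–3, for each $\nu\in(0,1)$ there are $J$ and $C$ with the following property. If $C\log n\le L\le n$ and $B\ge1$, then Algorithm 1 with*
$$K=\min\{(n\wedge BL)^{1/(2r+1)},\ Le^{(1-\nu)\Delta}\}$$
*satisfies*
$$E\|\overline\beta-\beta\|^2\le C\big\{(n\wedge BL)^{-2s/(2r+1)}+(Le^{(1-\nu)\Delta})^{-2s}\big\}.$$

### 3.2 Lower Bounds

No other estimator improves the coefficient of $\Delta$ in Theorem 1.

**Theorem 2.** *Under Assumptions 1–3, for all $1\le L\le n$ and $B\ge1$,*
$$R_{\rm U}(n,L,B)\ge c\big\{(n\wedge BL)^{-2s/(2r+1)}+(1+\Delta)^{-2}(Le^{\Delta})^{-2s}\big\}.$$
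*The bound remains true if $B$ is replaced by $B\wedge n^L$ in the definition of $\Delta$.*

For adaptive schemes, the second term changes only by a polylogarithmic factor.

**Theorem 3.** *Under Assumptions 1–3, for all $1\le L\le n\le N$ and $B\ge1$,*
$$R_{\rm A}(n,L,B)\ge c\big\{K_n^{-2s}+(1+\Delta)^{-2}\big(L(\log N)^{15}e^{\Delta}\big)^{-2s}\big\}.$$

Both theorems hold when the supremum is restricted to Gaussian predictors with independent Gaussian errors.

### 3.3 Attaining the Full-Data Rate

**Theorem 4.** *Let Assumptions 1–3 hold, let $n\to\infty$, and let $N$ be at most polynomial in $n$. Put $\Delta_n=\log(K_n/L)$.*

*(i) Suppose $L/\log n\to\infty$ and $\Delta_n/\sqrt{\log n}\to\infty$. For each fixed $\nu\in(0,1)$,*
$$\log B\ge(1+\nu)\frac r{2\omega}\Delta_n^2\quad\Longrightarrow\quad R_{\rm A}\le R_{\rm U}=O(K_n^{-2s}),$$
$$\log B\le(1-\nu)\frac r{2\omega}\Delta_n^2\quad\Longrightarrow\quad K_n^{2s}R_{\rm U}\ge K_n^{2s}R_{\rm A}\to\infty .$$

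*(ii) If $B$ is at most polynomial in $n$, then $R_{\rm A}\ge L^{-2s}\exp\{-O(\sqrt{\log n})\}$.*

*(iii) If $B\asymp n/L$, then $R_{\rm U}=O(K_n^{-2s})$ if and only if $K_n=O(L)$.*

*(iv) With $B$ unrestricted, uniform subsampling can attain the rate $K_n^{-2s}$ when $L\ge C\log n$. It cannot when $L=o(\log n)$.*

**Remark 3.** The cost in (i) is caused by the unknown covariance. If $\Sigma=I$ were known, the average of the truncated vectors $z_iy_i$ would attain the full-data rate with $L=1$ and $B=n$.

### 3.4 Exact Risk in a Well-Conditioned Model

Consider $y=z^T\theta+\varepsilon$ with $z\in\mathbb R^K$. Suppose that $Ezz^T$ has spectrum in $[1-\delta,1+\delta]$, that Assumption 3 holds for $z$, and that $\|\theta\|^2\le Q\le1/4$. Let $R$ be the minimax value of $E\|\overline\theta-\theta\|^2$. Put $L'=L$ for the uniform class and $L'=L(\log N)^{15}$ for the adaptive class.

**Theorem 5.** *Fix an integer $D\ge0$. Suppose that $L\ge D$, $K/L'\to\infty$, $nQ/K\to\infty$ and $L'Q=o(\sqrt K)$. If*
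$$(K/L)^D\ll BQ\ll(K/L')^{D+1},$$
*then $R/Q\to1/\cosh^2(D\omega)$.*

The limit is the worst-case relative squared error of $D$ steps of noiseless Chebyshev iteration.

**Remark 4.** Theorem 5 explains the constant in Theorem 4. One step at dimension $d>L$ multiplies the required $B$ by about $d/L$ and reduces the bias by about $e^{-\omega}$. The approximation error is $d^{-r}$, so step $m$ should work at dimension $Le^{\omega m/r}$. Reaching $K_n$ takes $r\Delta_n/\omega$ steps. The product of their costs is about $\exp\{r\Delta_n^2/(2\omega)\}$.

## 4. Extension to Functional Logistic Regression

Let $y\in\{-1,1\}$, with $P(y=1\mid x)=1/\{1+\exp(-\langle x,\beta\rangle)\}$. Define $R_{\rm U}$ and $R_{\rm A}$ under Assumptions 1 and 2 and the kurtosis condition in Assumption 3.

**Theorem 6.** *The bounds in Theorems 2 and 3 hold for this model.*

Hence the impossibility statements in Theorem 4 also hold for binary responses. We do not prove a matching upper bound. The logistic score is not affine in $\theta$, so the analysis of Algorithm 1 does not apply.

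## 5. Conclusions and Discussion

Under Assumptions 1–3, subsamples far smaller than the effective dimension can be averaged to full-data accuracy. When $L$ is polynomially smaller than $K_n$, however, a superpolynomial number of them is required. Adaptive accept–reject schemes with polynomially many trials do not change this. An average of polynomially many fits therefore needs $L\ge K_n^{1-o(1)}$, whatever bias correction is used.

The results concern worst-case expected loss and one round of averaging. They do not cover nonlinear aggregation, or iterations in which one average serves as the pilot for the next. Algorithm 1 uses the basis and the constants $s$, $\alpha$, $\delta$ and $\kappa$. Its purpose is to show that the lower bounds are sharp. Adaptation to these constants and a matching logistic upper bound remain open here.

## Appendix: Proofs

### A.1 Proof of Theorem 1

*One level.* Let $T_J$ be the Chebyshev polynomial. Then
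$$p(\lambda)=\prod_j(1-\tau_j\lambda)=\frac{T_J((1-\lambda)/\delta)}{T_J(1/\delta)},$$
so $|p|\le1/\cosh(J\omega)\le\gamma^{-r}/2$ on $[1-\delta,1+\delta]$.

Write $\|a\|_\Sigma^2=\langle a,\Sigma a\rangle$. Let $\theta^{(l)}$ be the $\Sigma$-orthogonal projection of $\theta$ on the range of $\Pi_l$. Then $\|\theta^{(l)}-\theta\|_\Sigma^2\le2K_l^{-2r}$. Given the input $\vartheta$ to level $l$, the mean output is
$$\theta^{(l)}+p(\Pi_l\Sigma\Pi_l)(\vartheta-\theta^{(l)}).$$

By Assumption 3, the centred noise in one update has conditional second moment at most $C\lambda_l(1+\|\vartheta-\theta\|^2)$, where $\lambda_l=K_l/L_l$ and $\vartheta$ is the current iterate. The $J$ noise terms are martingale differences and are propagated by bounded deterministic linear maps. Hence the mean squared $\Sigma$-error $\mathcal E_l$ after level $l$ satisfies $\mathcal E_{-1}\le2$ and
$$\mathcal E_l\le\tfrac14\gamma^{-2r}\mathcal E_{l-1}+2K_l^{-2r}+C\lambda_l(1+\lambda_l)^{J-1}(1+\mathcal E_{l-1}).\tag{3}$$

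*Batch sizes.* Put $c_1=(1-\gamma^{-1/2})/(4J)$ and $K'=K\wedge c_2L$, where $c_2$ is a small constant. Let $T$ be the number of levels with $K_l>K'$. Take
$$L_l=\lceil c_1L(K_l/K')^{1/2}\rceil\ \text{ if }K_l\le K',\qquad L_l=\lceil L/(4JT)\rceil\ \text{ otherwise}.\tag{4}$$
The batches use at most $L/2+J(l_*+1)\le L$ records.

If $K_l\le K'$, then $\lambda_l\le K'/(c_1L)\le c_2/c_1$. For small $c_2$, the total coefficient of $\mathcal E_{l-1}$ in (3) is at most $\gamma^{-2r}/2$. Therefore $\mathcal E_l\le C(K_l^{-2r}+K'/L)$ on these levels.

On the other levels, $1+\mathcal E_l\le(CTK_l/L)^J(1+\mathcal E_{l-1})$. Put $\Delta_K=\log_+(K/L)$. Then $T\le C(1+\Delta_K)$ and
$$\sum_l\log_+(K_l/L)\le\frac{\Delta_K^2}{2\log\gamma}+\Delta_K .$$
Since $J/\log\gamma\to r/\omega$ as $J\to\infty$, a large fixed $J$ gives
$$E\|\widetilde\theta-\theta\|^2\le C\Big[K^{-2r}+\frac KL\exp\Big\{(1+\nu)\frac r{2\omega}\Delta_K^2\Big\}\Big].\tag{5}$$

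*Averaging.* Let $U$ be the conditional mean of $\widetilde\theta$ given the full data. Each update is an average of affine maps, one for each record in the batch. Thus $\widetilde\theta$ is the average of their compositions over all choices of one record from each batch. Each such choice is a uniformly random tuple of distinct records, so $U$ does not depend on the batch sizes.

In particular, $U$ is also the conditional mean of the run with $L=n$ and the same $K$. Jensen's inequality and (5) give $E\|U-\theta\|^2\le C(K^{-2r}+K/n)$. Moreover,
$$E\|\overline\theta-\theta\|^2\le E\|U-\theta\|^2+B^{-1}E\|\widetilde\theta-\theta\|^2,\qquad\|\overline\beta-\beta\|^2\le K^\alpha\|\overline\theta-\theta\|^2+K^{-2s}.$$
The risk is therefore at most
$$CK^{-2s}\Big[1+\frac{K^{2r+1}}n+\frac{K^{2r+1}}{BL}\exp\Big\{(1+\nu)\frac r{2\omega}\Delta_K^2\Big\}\Big].$$

If $K\le L$, the bracket is at most 3. Otherwise $0<\Delta_K\le(1-\nu)\Delta$ and $B=L^{2r}\exp\{r\Delta^2/(2\omega)\}$. The last term in the bracket is then at most $\exp\{(2r+1)\Delta-\nu r\Delta^2/(2\omega)\}$, which is bounded. ∎

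### A.2 A Chain of Hidden Directions

Take disjoint coordinate blocks $I_1,\dots,I_D$ of sizes $d_1,\dots,d_D$. Let $v=(v_1,\dots,v_D)$, where the $v_m$ are independent and uniform on $\{\pm d_m^{-1/2}\}^{I_m}$. Put $u_0=y$ and $u_m=\langle z,v_m\rangle$.

Let $M$ be the symmetric matrix indexed by $0,\dots,D$ whose only nonzero entries are $M_{m-1,m}=M_{m,m-1}=\mu_m$. Assume $\|M\|\le1-\eta$ for a fixed $\eta>0$. Define two kinds of law for a record $Z=(z,y)$.

- Under $P_0$, the response and all coordinates of $z$ are independent $N(0,1)$.
- Under $P_v$, $(u_0,\dots,u_D)\sim N(0,I+M)$. The part of $z$ orthogonal to the $v_m$ is independent of this vector and standard normal.

For $k\in\{0,1,\dots\}^D$, put $|k|=\sum_m k_m$ and $j_m=k_m+k_{m+1}$, with $k_0=k_{D+1}=0$. Under $P_v$, the mean of $\exp(t^Tu-\|t\|^2/2)$ is $\exp(\sum_m\mu_mt_{m-1}t_m)$. Hence $\ell_v=dP_v/dP_0$ has the Hermite expansion
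$$\ell_v=\sum_k\ell_{v,k},\qquad\ell_{v,k}=\prod_{m=1}^D\frac{\mu_m^{k_m}}{k_m!}\prod_{m=0}^DH_{j_m}(u_m).\tag{6}$$

Let $v'$ be an independent copy of $v$. Put $\rho_0=1$, $\rho_m=\langle v_m,v_m'\rangle$ and $w_m=\mu_m^2\rho_{m-1}\rho_m$. We write $Pf=\int f\,dP$. Hermite orthogonality gives
$$P_0(\ell_{v,k}\ell_{v',k'})=1\{k=k'\}\,g_kw^k,\qquad g_k=\prod_{m=1}^{D-1}\binom{k_m+k_{m+1}}{k_m}\le4^{|k|}.\tag{7}$$

Let $G(w)=\sum_kg_kw^k$ and $\mathcal W=\{W:0\le W_m\le\mu_m^2+\eta^2/16\}$, and write $|W|=\sum_m W_m$. For $W\in\mathcal W$, let $M_W$ have entries $\sqrt{W_m}$ in place of $\mu_m$. The signs of the $\mu_m$ do not affect $\|M\|$, so $\|M_W\|\le1-\eta/2$. By (7), $G(W)$ is the second moment of the likelihood ratio of $N(0,I+M_W)$. Thus
$$G(W)=\det(I-M_W^2)^{-1/2}\le\exp(2|W|/\eta).\tag{8}$$

**Lemma 1.** *Let $\Gamma$ be a power series with nonnegative coefficients such that $\Gamma(W)\le e^{\Lambda|W|}$ on $\mathcal W$. Suppose that*
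$$\Lambda\ge16/\eta^2,\qquad\min_md_m\ge8\Lambda,\qquad\Lambda\mu_1^2\le\sqrt{d_1}.\tag{9}$$
*Then*
$$E\{\rho_D\Gamma(w)\}\le\Xi:=8\mu_1^2\prod_{m=1}^D\frac{9\Lambda}{d_m}.$$

*Proof.* The $\rho_m$ are independent and symmetric. So $E(\rho_Dw^k)=0$ unless $k_D$ is odd and $k_m+k_{m+1}$ is even for $1\le m<D$. Only terms with all $k_m\ge1$ therefore contribute.

Put $W_m=|w_m|+1/\Lambda$, so that $W\in\mathcal W$. For the contributing terms, $|w^k|\le W^k\prod_m\Lambda|w_m|$. Hence
$$E\{\rho_D\Gamma(w)\}\le(e\Lambda)^D\mu_1^2\,E\Big\{\prod_{m=1}^D\rho_m^2\,\exp\Big(\Lambda\sum_m|w_m|\Big)\Big\}.$$
By (9),
$$\Lambda\sum_m|w_m|\le\sqrt{d_1}|\rho_1|+\sum_{m=1}^D d_m\rho_m^2/8\le2+\sum_{m=1}^D d_m\rho_m^2/4 .$$
The even moments of $\sqrt{d_m}\rho_m$ are at most those of $N(0,1)$. Thus $E\{\rho_m^2e^{d_m\rho_m^2/4}\}\le2^{3/2}/d_m$, and the claim follows. ∎

**Proposition 1.** *Let $h\in\mathbb R^{I_D}$ be a subsample estimator with $E\|h\|^2\le V$ under $P_0$ and under every $P_v$. Put $\mathcal C=E_vE_{P_v}\langle h,v_D\rangle$.*

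*(i) For the uniform scheme, if (9) holds with $\Lambda=16L/\eta^2$, then $\mathcal C^2\le V\Xi$.*

*(ii) For an adaptive scheme, put $q=\lceil\log N\rceil$. Suppose $D\le C_0q$, and let $q$ exceed a constant depending on $\eta$ and $C_0$. If (9) holds with $\Lambda=Lq^{15}$, then $\mathcal C^2\le V(2\Xi+e^{-q^3})$.*

*Proof of (i).* We have $\mathcal C=E_{P_0}\langle h,E_v\{v_D\prod_{i\le L}\ell_v(Z_i)\}\rangle$. The Cauchy–Schwarz inequality and (7) give $\mathcal C^2\le VE\{\rho_DG(w)^L\}$. Apply (8) and Lemma 1. ∎

### A.3 Proof of Proposition 1(ii)

We use Gaussian hypercontractivity (Nelson, 1973). If $A_j$ belongs to the $j$th Wiener chaos and $p\ge2$, then
$$\Big(E\Big\|\sum_jA_j\Big\|^p\Big)^{2/p}\le\sum_j(p-1)^jE\|A_j\|^2 .\tag{10}$$
This holds for Hilbert-valued $A_j$, because the Ornstein–Uhlenbeck semigroup is given by a positive kernel. We also use the elementary bound
$$a^{1-1/q}\le e(a+1/N),\qquad0\le a\le1.\tag{11}$$
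Since $D\le C_0q$, (8) gives $G\le e^{Cq}$ on $\mathcal W$.

**Step 1: an enlarged history.** Put $\bar L=8(L+q^3)$. Call a record *open* once its value has been revealed, and *closed* otherwise. Let $\sigma_i$ be the product of the functions $1-\pi$ over the earlier trials on record $i$. If trial $t$ concerns a closed record $i$, put $\chi_t=\pi_t\sigma_i$. Otherwise put $\chi_t=0$.

Run the scheme with two additions.

- Abort before trial $t$ if $\sum_{t'\le t}P_0\chi_{t'}>\bar L$.
- If trial $t$ concerns a closed record $i$ and $P_0(\sigma_i-\chi_t)<1/2$, open that record whether or not it is retained.

The original scheme ignores the extra information. Set $\chi_t=0$ for trials that are not performed, and put $h^\circ=h\,1\{\text{no abort}\}$.

For a closed record, $1-\sigma_i$ is the sum of $\chi_t$ over its trials, and $P_0\sigma_i\ge1/2$. Each forced opening accounts for more than $1/2$ of $\sum_tP_0\chi_t$. So at most $L+2\bar L\le3\bar L$ records are opened.

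Let $\mathcal H_t$ be the enlarged history, with the auxiliary randomness placed in $\mathcal H_0$. By induction on $t$, the records are independent given $\mathcal H_t$. Under $P_0$, a closed record has conditional density $\sigma_i/P_0\sigma_i\le2$ with respect to $P_0$. The likelihood ratio of the history is therefore
$$F_v=\prod_{i=1}^n(1+\xi_i)=\sum_{m=0}^ne_m,\qquad\xi_i=E_{P_0}\{\ell_v(Z_i)\mid\mathcal H_t\}-1,$$
where $e_m$ is the $m$th elementary symmetric polynomial in the $\xi_i$. Each $e_m$ is the conditional expectation of the same polynomial in the $\ell_v(Z_i)-1$. It is thus a $P_0$-martingale in $t$, and $\|e_m\|_2\le e^{Cqm}$. Here $\|\cdot\|_2$ is the norm under $P_0$. Unless a time is indicated, we take $t=N$.

Let $\Phi_v=\prod_{i\text{ open}}(1+2|\xi_i|)$. Summing over the at most $(n+1)^{3\bar L}$ possible open sets gives $\|\Phi_v\|_2\le e^{Cq\bar L}$. For closed records,
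$$1+\xi_i=P_v\sigma_i/P_0\sigma_i\le\exp\{2(1-P_0\sigma_i)\}.$$
Hence $0\le F_v\le e^{2\bar L}\Phi_v$.

**Step 2: most directions barely change the acceptance probabilities.** Put $d=\min_m d_m$. We claim that, for every fixed function $\chi$ with values in $[0,1]$,
$$\Pr\nolimits_v\{|P_v\chi-P_0\chi|>(P_0\chi+1/N)/2\}\le\exp(-cd/q^9).\tag{12}$$

Write $P_v\chi-P_0\chi=\sum_{k\ne0}P_0(\chi\ell_{v,k})$. Evaluating $G$ at $W_m=(1+\eta^2/16)\mu_m^2$ shows that
$$\Big\|\sum_{|k|>k_*}\ell_{v,k}\Big\|_2^2\le e^{Cq}(1+\eta^2/16)^{-k_*}.$$
For a suitable $k_*=\lceil Cq\rceil$, these terms contribute at most $1/(4N)$.

For $1\le|k|\le k_*$, let $\mathbf v_k=\bigotimes_{m=1}^Dv_m^{\otimes j_m}$. For any real coefficients $(c_v)$, Hölder's inequality together with (7), (10) and (11) gives
$$\Big|P_0\Big(\chi\sum_vc_v\ell_{v,k}\Big)\Big|\le e(P_0\chi+1/N)(2q)^{|k|}\Big\|\sum_vc_v\mathbf v_k\Big\| .$$
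Hence $P_0(\chi\ell_{v,k})=\langle\mathbf T_k,\mathbf v_k\rangle$ for a tensor with $\|\mathbf T_k\|\le e(P_0\chi+1/N)(2q)^{|k|}$. For even $p\le d/k_*$,
$$E_v\langle\mathbf T_k,\mathbf v_k\rangle^p\le\|\mathbf T_k\|^p\,\|E_v\mathbf v_k^{\otimes p}\|=\|\mathbf T_k\|^p\prod_{m=1}^D(E\rho_m^{pj_m})^{1/2}\le\|\mathbf T_k\|^p(pk_*/d)^{p|k|/4}.$$

At most $D^j$ indices have $|k|=j$. The sum of the low-degree terms therefore has $L^p$ norm, with respect to $v$, at most
$$e(P_0\chi+1/N)\sum_{j\ge1}\{2qD(pk_*/d)^{1/4}\}^j .$$
This is at most $(P_0\chi+1/N)/(4e)$ for an even $p\asymp d/q^9$. Markov's inequality proves (12).

**Step 3: truncation.** Let $\mathcal B$ be the event that the deviation in (12) occurs for some $\chi_t$. Under $P_0$ the history is independent of $v$, so
$$\Pr\nolimits_v(\mathcal B\mid\mathcal H_N)\le N\exp(-cLq^6).\tag{13}$$

Put $m_0=\lceil C_1q\bar L\rceil$ and $\widetilde F_v=\sum_{m\le m_0}e_m$. Outside $\mathcal B$,
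$$\sum_{i\text{ closed}}|\xi_i|\le2\sum_t|P_v\chi_t-P_0\chi_t|\le\bar L+1,$$
and consequently
$$|F_v-\widetilde F_v|\le2^{-m_0}\prod_i(1+2|\xi_i|)\le2^{-m_0}e^{2\bar L+2}\Phi_v .$$
For large $C_1$, the right side has $L^2$ norm at most $e^{-q^3}$.

On $\mathcal B$, we use the Cauchy–Schwarz inequality with (13) and the bound $\|F_v-\widetilde F_v\|_2\le e^{Cqm_0}\le e^{CLq^5}$. Together the two cases give
$$E_vE_{P_0}\{\|h^\circ\|\,|F_v-\widetilde F_v|\}\le2\sqrt Ve^{-q^3}.$$

Next we bound the probability of an abort. Under $P_v$, trial $t$ retains a record with conditional probability at least $P_v\chi_t$. If $n_t$ is the number retained by time $t$, then $2^{-n_t}\exp(\sum_{t'\le t}P_v\chi_{t'}/2)$ is a supermartingale. An abort outside $\mathcal B$ forces $\sum_tP_v\chi_t\ge(\bar L-2)/2$. Its probability is therefore at most
$$2^Le^{-(\bar L-2)/4}\le2e^{-2q^3}.$$
Also $E_vP_v(\mathcal B)=E_vE_{P_0}(F_v1_{\mathcal B})\le e^{-2q^3}$, by (13) and Step 1. Replacing $h$ by $h^\circ$ thus changes $\mathcal C$ by at most $2\sqrt Ve^{-q^3}$. We conclude that
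$$|\mathcal C|\le\sqrt V\Big[\big\{E_{P_0}\|E_v(v_D\widetilde F_v)\|^2\big\}^{1/2}+4e^{-q^3}\Big].\tag{14}$$

**Step 4: the effect of one trial.** In Steps 4 and 5 the records have law $P_0$. For real functions $f$ of $v$, define
$$\psi(w)=\sum_{k\ne0}\min\{N,(2q)^{2|k|}\}g_kw^k,\qquad\|f\|_{(a)}^2=E_{v,v'}\{f(v)f(v')\rho_D\psi(w)^a\},$$
where $a=0,1,\dots$. These are Hilbert seminorms, since each $\rho_Dw^k$ is a positive semidefinite kernel. Note that $\|f\|_{(0)}=\|E_v(v_Df)\|$.

Let trial $t$ concern a closed record $i$, and let $p_t$ be the conditional probability that it is opened. Write $\xi_i$ and $\xi_i^+$ for the values before and after the trial. For $\mathcal H_{t-1}$-measurable $f$, we claim that
$$\|f\xi_i\|_{(a)}^2\le2\|f\|_{(a+1)}^2,\qquad E\{\|f(\xi_i^+-\xi_i)\|_{(a)}^2\mid\mathcal H_{t-1}\}\le C(p_t+1/N)\|f\|_{(a+1)}^2 .\tag{15}$$

Put $A(Z)=f\{\ell_v(Z)-1\}=\sum_{k\ne0}A_k(Z)$, where $A_k=f\ell_{v,k}$. By (7), the $A_k$ are orthogonal and
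$$\sum_{k\ne0}\min\{N,(2q)^{2|k|}\}\,P_0\|A_k\|_{(a)}^2=\|f\|_{(a+1)}^2 .$$
The first inequality in (15) follows from Jensen's inequality, since the conditional density of $Z_i$ is at most 2.

The left side of the second inequality is the conditional variance of $E\{A(Z_i)\mid\mathcal H_t\}$. Split $A=A'+A''$, where $A'$ contains the terms with $(2q)^{2|k|}\le N$. The conditional variance for $A''$ is at most
$$2P_0\|A''\|_{(a)}^2\le2N^{-1}\|f\|_{(a+1)}^2 .$$

Let $\bar A$ be the conditional mean of $A'(Z_i)$ when the record stays closed, with $\bar A=0$ if that is impossible. Then $\|\bar A\|_{(a)}^2\le2P_0\|A'\|_{(a)}^2$. The conditional variance for $A'$ is at most
$$E\big[1\{i\text{ is opened}\}\|A'(Z_i)-\bar A\|_{(a)}^2\mid\mathcal H_{t-1}\big]\le Cp_t^{1-1/q}\big(P_0\|A'\|_{(a)}^{2q}\big)^{1/q}.$$
Since $A_k$ has degree $2|k|$, (10) and (11) complete the proof of (15).

**Step 5: summing over trials.** At trial $t$, the increment of $e_m$ is
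$$(\xi_i^+-\xi_i)\sum_{j=1}^m(-\xi_i)^{j-1}e_{m-j},$$
with $e_{m-j}$ evaluated at time $t-1$. Fix an integer $a\ge1$ and let $1\le m\le a$. By (15), the conditional second moment of this increment in $\|\cdot\|_{(a-m)}$ is at most
$$(p_t+1/N)\sum_{j=1}^mC^j\|e_{m-j}\|_{(a-m+j)}^2 .$$
Trials on open records have zero increment.

Let $t_l$ be the time of the $l$th opening, with $t_l=N$ if there is none. Put
$$U_l(m)=E\max_{t\le t_l}\|e_m(t)\|_{(a-m)}^2 .$$
Apply Doob's inequality. Inside the expectation, $p_t$ may be replaced by the indicator of an opening at time $t$. The terms $1/N$ sum to at most one. Hence
$$U_l(m)\le\sum_{l'=1}^l\sum_{j=1}^mC_2^jU_{l'}(m-j),\qquad U_l(0)=E\{\rho_D\psi(w)^a\}.$$
Induction on $m$ gives $U_l(m)\le(2C_2)^m\binom{l+m-1}mE\{\rho_D\psi(w)^a\}$. Taking $m=a$ and $l=3\bar L+1$, we obtain
$$E\|e_a\|_{(0)}^2\le(2C_2)^a\binom{3\bar L+a}aE\{\rho_D\psi(w)^a\}.$$

Now $\|e_0\|_{(0)}=0$, and every $E\{\rho_D\psi(w)^a\}$ is nonnegative. It follows that
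$$E\|\widetilde F_v\|_{(0)}^2\le\sum_{a=1}^{m_0}2^aE\|e_a\|_{(0)}^2\le E\{\rho_D\Gamma(w)\},\qquad\Gamma=(1+4C_2\psi)^{3\bar L+m_0}.$$

Let $W\in\mathcal W$. If $32q^2|W|\le1$, then $\psi(W)\le\sum_{j\ge1}(16q^2|W|)^j\le32q^2|W|$. Otherwise we use $\psi(W)\le NG(W)\le e^{Cq}$. In both cases $\log\{1+4C_2\psi(W)\}\le Cq^3|W|$, so
$$\log\Gamma(W)\le CLq^7|W|\le\Lambda|W| .$$
Lemma 1 gives $E\|\widetilde F_v\|_{(0)}^2\le\Xi$. Substituting this in (14) proves the proposition. ∎

### A.4 Proofs of Theorems 2 and 3

*The first terms.* Given its indices, a uniform procedure uses at most $n'=n\wedge BL$ independent records. For adaptive procedures put $n'=n$. Take $\Sigma=I$, standard normal scores and errors, and $K=\lceil (n')^{1/(2r+1)}\rceil$. Let $\theta_j=\pm cK^{-r-1/2}$ for $K<j\le2K$, and $\theta_j=0$ otherwise. Sign vectors differing in one place give Kullback–Leibler divergence at most $2c^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that a fixed fraction of the signs is misestimated on average. The risk is thus at least a constant multiple of $K^{-2s}$.

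In Theorem 3 we may now assume that $n$ is large and $\Delta\le\log n$, since otherwise the first term dominates up to a constant. Then $\log B\le Cq^2$.

*Reduction to one subsample.* The terms in (2) are conditionally independent and identically distributed given a suitable $\sigma$-field. For repeated runs it is generated by the data and the shared pilot, and for disjoint blocks it is trivial. Let $h$ and $\bar h$ be the restrictions of $\widetilde\theta$ and $\overline\theta$ to a coordinate block $I$. The conditional variance decomposition gives
$$E\|\bar h-\theta_I\|^2\ge\max\big\{\|Eh-\theta_I\|^2,\ B^{-1}E\|h-\theta_I\|^2\big\}.\tag{16}$$

*The least favourable family.* Let $\eta=(1-\delta)/2$, and take $\Lambda$ from the relevant part of Proposition 1. Put
$$D=\max\{1,\lceil r\Delta/\omega\rceil\},\quad d_m=\lceil9\Lambda e^{\omega m/r}\rceil,\quad\mu_1=c_0\Lambda^{-r}/D,\quad\mu_2=\dots=\mu_D=\delta/2,$$
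where $c_0$ is a small constant. Place the blocks consecutively, starting at index $d_1+1$. Then $j\asymp d_m$ for $j\in I_m$. We have $\|M\|\le\delta+\mu_1\le1-\eta$, and (9) holds because $r>1/2$. In the adaptive case, $D\le C_0q$.

The covariance $S$ of $(u_1,\dots,u_D)$ has eigenvalues $1+\delta\cos\{j\pi/(D+1)\}$. So Assumptions 2 and 3 hold under $P_0$ and every $P_v$. Under $P_v$, the slope is $\theta=\sum_ma_mv_m$, where $Sa=(\mu_1,0,\dots,0)^T$. Since $\delta\cosh\omega=1$,
$$a_m=(-1)^{m-1}\frac{2\mu_1}\delta\,\frac{\sinh\{(D+1-m)\omega\}}{\sinh\{(D+1)\omega\}},\qquad|a_m|\asymp\mu_1e^{-\omega m}.$$
Hence $\sum_jj^{2r}\theta_j^2\le CD\Lambda^{2r}\mu_1^2\le1$, which is Assumption 1. Under $P_0$ the slope is zero.

*The second terms.* Let $R$ be the maximal risk of a procedure. Apply (16) with $I=I_D$, and put $R'=Cd_D^{-\alpha}R$. The bias of $h$ is at most $\sqrt{R'}$, and its second moment is at most $V=2BR'+2a_D^2$. Proposition 1 gives
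$$|a_D|\le\sqrt{R'}+\{(2BR'+2a_D^2)\,\Xi_*\}^{1/2},\tag{17}$$
where $\Xi_*=\Xi$ in the uniform case and $\Xi_*=2\Xi+e^{-q^3}$ in the adaptive case. By the choice of $D$,
$$B\Xi\le8c_0^2BL^{-2r}\exp\{-\omega D^2/(2r)\}\le8c_0^2 .$$
Thus $B\Xi_*\le1/8$ for small $c_0$, and (17) yields $|a_D|\le3\sqrt{R'}$. Therefore
$$R\ge cd_D^\alpha a_D^2\ge cD^{-2}\Lambda^{-2s}e^{-2s\omega D/r}\ge c(1+\Delta)^{-2}(\Lambda e^\Delta)^{-2s}.$$

*The last assertion of Theorem 2.* Averaging a uniform procedure over its randomness and over permutations of the records cannot increase its risk. The result is a complete U-statistic with a symmetric kernel of order $L$. Values of this kernel on any two subsets have nonnegative covariance (Hoeffding, 1948). So (16) holds for this kernel with $\binom nL\le n^L$ in place of $B$, and the same argument applies. ∎

### A.5 Proof of Theorem 4

(i) We have $\log n=o(\Delta_n^2)$. In the first case, $BL\ge n$ and $\Delta\ge(1+\nu/2)^{1/2}\Delta_n$ for large $n$. Apply Theorem 1 with a sufficiently small tolerance. In the second case, $\Delta\le(1-\nu)^{1/2}\Delta_n$. Since $\log\log N=o(\Delta_n)$, Theorem 3 gives $K_n^{2s}R_{\rm A}\ge e^{c\Delta_n}$ for large $n$.

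(ii) Here $\Delta=O(\sqrt{\log n})$, and Theorem 3 applies.

(iii) Sufficiency follows from Theorem 1. If $\Delta_n\to\infty$ along a subsequence, then $B/L^{2r}\le Ce^{(2r+1)\Delta_n}$, so $\Delta=O(\sqrt{\Delta_n})$. Theorem 2 gives $K_n^{2s}R_{\rm U}\to\infty$ along that subsequence.

(iv) Sufficiency follows from Theorem 1 with large $B$. If $L=o(\log n)$, the last assertion of Theorem 2 allows $\Delta\le C\sqrt{L\log n}=o(\log n)$. Hence $R_{\rm U}\ge n^{-o(1)}$. ∎

### A.6 Proof of Theorem 5

*Upper bound.* For $D=0$, use the zero estimator. For $D\ge1$, run a single level of Step 3 in Algorithm 1 on all $K$ coordinates, with $J=D$ and batch size $\lfloor L/D\rfloor$. Its squared bias is at most $Q/\cosh^2(D\omega)$. As in Section A.1, its variance is at most $C(K/L)^D$, and the variance of $U$ is at most $CK/n$. The average therefore has variance $o(Q)$.

*Lower bound.* We construct a tridiagonal matrix $S$ of order $D+1$, with spectrum in $[1-\delta,1+\delta]$, and a vector $a$ such that
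$$\|a\|^2=Q,\qquad Sa\propto(1,0,\dots,0)^T,\qquad|a_{D+1}|\ge\sqrt Q/\cosh(D\omega).$$
For $D=0$, take $S=1$ and $a=\sqrt Q$.

For $D\ge1$, put $\lambda_j=1-\delta\cos(j\pi/D)$ for $j=0,\dots,D$. Lagrange interpolation gives $p(0)=\sum_jc_jp(\lambda_j)$ for every polynomial $p$ of degree at most $D$. The $c_j$ alternate in sign, so $\sum_j|c_j|=T_D(1/\delta)=\cosh(D\omega)$. Start with $S=\mathrm{diag}(\lambda_j)$ and the vector $a$ whose squared entries are $Q|c_j|/\cosh(D\omega)$. By the Cauchy–Schwarz inequality,
$$\|p(S)a\|\ge\sqrt Q/\cosh(D\omega)\quad\text{whenever }p(0)=1\text{ and }\deg p\le D .$$
Now pass to the Gram–Schmidt basis of $Sa,\dots,S^{D+1}a$. In this basis $S$ is tridiagonal, and $|a_{D+1}|$ is the distance from $a$ to the span of $Sa,\dots,S^Da$. This gives the required pair.

Use a chain with $D+1$ blocks of size $\lfloor K/(D+1)\rfloor$, and multiply the scores in block $m$ by $S_{mm}^{1/2}$. Take
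$$\mu_1=(Sa)_1/S_{11}^{1/2},\qquad\mu_m=S_{m-1,m}/(S_{m-1,m-1}S_{mm})^{1/2}.$$
Then $P_0$ and all $P_v$ belong to the model, and $\theta=\sum_ma_mv_m$ under $P_v$. The error variance is $1-a^TSa\ge1/2$, so the smallest eigenvalue of $I+M$ is bounded below. The spectrum of $M$ is symmetric, and hence $\|M\|\le1-\eta$ with $\eta$ depending only on $\delta$.

Since $\mu_1^2\le CQ$, the hypotheses imply (9) and $B\Xi\to0$. They also imply $B\le n^{D+2}$ eventually, so $B\Xi_*\to0$. The analogue of (17), with $R'=R$ and last coefficient $a_{D+1}$, gives $R\ge\{1-o(1)\}a_{D+1}^2$. ∎

### A.7 Proof of Theorem 6

Let $y$ be uniform on $\{-1,1\}$. Under $P_0$ it is independent of the standard normal scores. Under $P_v$, let $(u_1,\dots,u_D)$ given $y$ be normal with mean $(\mu_1y,0,\dots,0)^T$ and covariance $S$, with the parameters of Section A.4.

By Bayes' formula, the logistic model holds with $\theta=2\sum_ma_mv_m$. The marginal covariance of $(u_1,\dots,u_D)$ is $S$ with $\mu_1^2$ added to its first diagonal entry. Assumption 2 still holds, since $\mu_1^2\le c_0^2/D^2$ and $\|S\|\le1+\delta-c/D^2$. Each linear functional of $z$ is a normal variable plus an independent multiple of a random sign, so its kurtosis is at most 3.

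In (6), the factor $H_{k_1}(y)$ becomes $y^{k_1}$. The degrees $j_1,\dots,j_D$ determine $k$, so the terms remain orthogonal. The coefficient $g_k$ becomes $g_k/k_1!$, and the upper bounds in (7) and (8) remain true. Inequality (10) is applied conditionally on $y$, using $|y^{k_1}|=1$. Hence Proposition 1 holds without change.

Finally, the Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. The Assouad bound therefore also holds, and the rest of Section A.4 applies. ∎

## References

Berberidis, D., Kekatos, V. and Giannakis, G. B. (2016). Online censoring for large-scale regressions with application to streaming big data. *IEEE Trans. Signal Process.* 64.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* 101.

Dereziński, M., Bartan, B., Pilanci, M. and Mahoney, M. W. (2020). Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*.

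Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Ann. Statist.* 42.

Hackbusch, W. (1985). *Multi-Grid Methods and Applications*. Springer.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

Liu, H., You, J. and Cao, J. (2021). Functional L-optimality subsampling for massive data. arXiv:2104.03446.

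Liu, J. and Shi, L. (2024). Statistical optimality of divide and conquer kernel-based functional linear regression. *J. Mach. Learn. Res.* 25.

Liu, M., Shang, Z. and Cheng, G. (2018). How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948.

Liu, Y. and Schäfer, F. (2026). Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765.

Ma, P., Mahoney, M. W. and Yu, B. (2015). A statistical perspective on algorithmic leveraging. *J. Mach. Learn. Res.* 16.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Niu, C., Garg, S., Dereziński, M. and Liao, Z. (2026). Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

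Patil, P. and Du, J.-H. (2023). Generalized equivalences between subsampling and ridge regularization. *NeurIPS*.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. *J. Mach. Learn. Res.* 18.

Tal, A. (2020). Towards optimal separations between quantum and randomized query complexities. *FOCS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, H. and Kim, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. *J. Mach. Learn. Res.* 23.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *J. Amer. Statist. Assoc.* 114.

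Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113.

Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* 16.
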